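# A Short Proof that Transformers with Only Positional Masking are Turing-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can receive word order through positional encodings or through masking. Bhattamishra, Patel and Goyal (2020) proved that masking alone suffices for Turing-completeness, using a two-layer decoder that reconstructs each input symbol from changes in symbol frequencies. We give a shorter proof in the same model. One uniform average in the encoder makes attention scores increase with position, so a constant query reads the input in order. A one-layer decoder then simulates any RNN step for step. We also prove the required universality of RNNs, so the argument rests on no outside theorem.

## 1 Introduction

The attention mechanism of the Transformer (Vaswani et al., 2017) ignores the order of its inputs. Order has to be supplied separately, either by adding positional encodings or by masking later positions. It is natural to ask whether this choice affects what the model can compute.

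Pérez et al. (2019) established Turing-completeness with positional encodings. The main theorem of Bhattamishra et al. (2020, Theorem 4.2) establishes it for *directional* Transformers, which have masks and no encodings. Their decoder runs an RNN, and the difficulty is to hand it the $t$-th input symbol at step $t$. They compute the symbol frequencies of the current prefix, subtract those stored from the previous step, and rectify the difference. The result is the query of a second decoder layer. A decaying coordinate handles the steps after the input ends.

None of this bookkeeping is needed. The symbol wanted at step $t$ is always the last one that the mask exposes, even after the input ends. So it is enough for later positions to score higher than earlier ones.

This paper contains:

- a complete proof of the theorem, including the step-for-step simulation of RNNs, with one decoder layer and a constant query;
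- the corresponding theorem for positional encodings, by a small change to the construction;
- a proof that a one-layer directional decoder cannot perform the simulation without attention in the encoder.

## 2 Related Work

**Universality of recurrent networks** is due to Siegelmann and Sontag (1992), who store a tape in the digits of two rational numbers. Moore (1990) and Koiran et al. (1994) treat a machine step as a piecewise affine map. Carmantini et al. (2017) and Baeumer and Kresin (2026), among others, implement such maps by networks. Appendix A is a compact version of this known argument.

**Universality of Transformers** has since been proved in several other models. Merrill and Sabharwal (2024) use strict masking and a modified layer normalization. Jiang et al. (2025) use softmax attention, with relative encodings for general inputs. Li et al. (2026) use a sliding window, and Sun (2026) uses linear attention on unary inputs. Yin and Gao (2026) treat softmax decoders with vector feedback and no encodings, through a long input-recovery procedure. For the directional model, the only earlier proof we know is that of Bhattamishra et al. (2020). We keep their plan of simulating an RNN.

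**The individual devices** we use are known. Averaging a start marker to obtain $1/(i+1)$ appears in Kazemnejad et al. (2023) and Merrill and Sabharwal (2024). Yang et al. (2025) record its use for breaking attention ties toward the right. Cancelling a residual connection appears there and in Chiang et al. (2023). Our contribution is the observation that, in the directional model, the tie-breaking term alone replaces the whole input-retrieval mechanism.

## 3 Definitions and Preliminaries

We use the model of Bhattamishra et al. (2020), indexed as in their appendix. Arithmetic is exact over $\mathbb Q$. The finite alphabet $\Sigma$ consists of letters, a start marker $\#$ and an end marker $\dashv$. A word $w$ of letters is presented as $s_0\cdots s_n=\#\,w\dashv$, and we write $\bar t=\min(t,n)$. A base embedding is a map $f_b:\Sigma\to\mathbb Q^{d_b}$ that vanishes on the markers.

Let $\sigma(x)=\min(1,\max(0,x))$, applied coordinatewise. A *feedforward network* (FFN) with $k\ge1$ hidden layers is a map $A_k\circ\sigma\circ\cdots\circ\sigma\circ A_0$ with each $A_i$ affine. It is Lipschitz and has bounded range.

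**Lemma 3.1.** *On a bounded set, the sum of an FFN and an affine map agrees with an FFN of the same depth.*

*Proof.* Shift and scale the values of the affine map into $[0,1]$, where $\sigma$ is the identity. Carry them through the hidden layers in extra units, then undo the shift and scaling and add them at the output. ∎

### 3.1 RNNs

An RNN starts from a fixed $h_0\in\mathbb Q^{d_h}$ and computes
$$h_{t+1}=G\bigl(h_t,f_b(s_{\bar t})\bigr),\qquad G(h,x)=g(W_hh+W_xx+\mathbf b),$$
where $g$, and hence $G$, is an FFN. Thus it reads the input and then receives the end marker repeatedly. It halts when $h_t$ first lies in a specified set $H$.

Our Turing machines are deterministic, have one two-way infinite tape, and halt only by accepting.

**Theorem 3.2** (after Siegelmann and Sontag, 1992). *For every Turing machine $M$ there is an RNN, with $d_h=4$, $d_b=1$ and a decidable halting set, that halts on exactly the same words. If $M$ halts on $w$ after $T$ steps, the RNN halts after $T+2|w|+3$ steps, and its state encodes the final tape.*

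The proof is in Appendix A.

### 3.2 Transformer Architecture

Hard attention, written $\operatorname{Att}\bigl(q,(k_i,v_i)_{i\in I}\bigr)$, is the average of the values $v_i$ over those $i\in I$ that maximize the score $\langle q,k_i\rangle$.

**Directional Transformer.** The general model allows several layers and a final output map. We need only one encoder layer, one decoder layer and the identity as output map. Each symbol $s_i$ is embedded as a vector $x_i\in\mathbb Q^d$ that depends on the symbol alone. The encoder computes
$$
\begin{aligned}
a_i&=\operatorname{Att}\bigl(Qx_i,(Kx_j,Vx_j)_{j\le i}\bigr)+x_i,\\
z_i&=O^{\rm enc}(a_i)+a_i,\qquad k_i=K^ez_i,\qquad v_i=V^ez_i.
\end{aligned}\tag{1}
$$
Starting from a fixed seed $y_0$, the decoder computes
$$p_t=\operatorname{Att}\bigl(Q'y_t,(K'y_j,V'y_j)_{j\le t}\bigr)+y_t,\tag{2}$$
$$u_t=\operatorname{Att}\bigl(p_t,(k_i,v_i)_{i\le\bar t}\bigr)+p_t,\tag{3}$$
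$$y_{t+1}=O^{\rm dec}(u_t)+u_t.\tag{4}$$
Here $O^{\rm enc}$ and $O^{\rm dec}$ are FFNs, and the query, key and value maps are linear. The network halts when $y_t$ first lies in a specified set. The masks in both (1) and (3) belong to the original definition.

**Vanilla Transformer.** Attention in (1) and (3) ranges over all of $0,\dots,n$, and the score is $-|\langle q,k\rangle|$. A positional encoding $\operatorname{pos}(i)$ is added to $x_i$, and $\operatorname{pos}(t+1)$ is added to the right side of (4).

**Simulation and completeness.** A Transformer *simulates* an RNN if, on every input, $y_t=[h_t,\,\cdot\,]$ at every step and the two halt together. A class of networks is *Turing-complete* if it recognizes exactly the recursively enumerable languages. In this definition, halting sets, encodings and output maps are understood to be computable. A Turing machine can then run any Transformer by rational arithmetic, so only the other inclusion needs proof.

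## 4 Primary Results

### 4.1 Turing-Completeness Results

**Theorem 4.1.** *Every RNN is simulated by a directional Transformer with one head, one encoder layer, one decoder layer and dimension $d_h+d_b+1$. Hence directional Transformers are Turing-complete, already in dimension $6$.*

*Proof.* Write vectors as $[h,x,c]$, with blocks of sizes $d_h$, $d_b$ and $1$. Embed a symbol $s$ as $[0,f_b(s),\mathbb I(s=\#)]$, where $\mathbb I$ is the indicator.

**Encoder.** Take $Q=K=0$, $V[h,x,c]=[0,0,c]$ and $O^{\rm enc}=0$. All scores tie, so position $i$ averages over $i+1$ positions, exactly one of which holds $\#$. Therefore
$$z_i=[0,f_b(s_i),c_i],\qquad c_i=\mathbb I(i=0)+\frac1{i+1}.$$
The sequence $c_i$ is $2,\frac12,\frac13,\dots$, which is strictly decreasing. Choose the linear maps $K^e$ and $V^e$ so that
$$k_i=[0,0,-c_i],\qquad v_i=[0,f_b(s_i),0].$$

**Decoder.** Take $V'=0$, so that $p_t=y_t$. The vectors $[h,f_b(s),1]$ with $s\in\Sigma$ and $h\in\{h_0\}\cup\operatorname{range}(G)$ form a bounded set. By Lemma 3.1, there is an FFN satisfying on this set
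$$O^{\rm dec}[h,x,c]=[G(h,x),0,1]-[h,x,c].\tag{5}$$

**Induction.** Take $y_0=[h_0,0,1]$, and suppose $y_t=[h_t,0,1]$. In (3), position $i$ has score $-c_i$, so the unique maximum over $i\le\bar t$ is at $i=\bar t$. Thus $u_t=[h_t,f_b(s_{\bar t}),1]$, and (4) and (5) give $y_{t+1}=[h_{t+1},0,1]$.

Let the Transformer halt when its first block lies in $H$. It then simulates the RNN, and Theorem 3.2 gives Turing-completeness. ∎

The vanilla case needs only a different key. We use the position lookup of Pérez et al. (2019) and Bhattamishra et al. (2020), with a bounded encoding so that Lemma 3.1 applies.

**Theorem 4.2.** *Every RNN is simulated by a vanilla Transformer with one encoder layer and one decoder layer. Hence vanilla Transformers are also Turing-complete.*

*Proof.* Use vectors $[h,x,c,e]$ with two scalar coordinates. Embed $s$ as $[0,f_b(s),0,0]$, and let $\operatorname{pos}(i)=[0,0,\frac1{i+1},1]$. Take $V=V'=0$ and $O^{\rm enc}=0$. Linear maps then produce
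$$k_i=[0,0,-1,\tfrac1{i+1}],\qquad v_i=[0,f_b(s_i),0,0].$$

Suppose $y_t=[h_t,0,0,0]+\operatorname{pos}(t)$, which we arrange for $t=0$. Position $i$ has score $-\bigl|\frac1{i+1}-\frac1{t+1}\bigr|$, whose unique maximum over $0\le i\le n$ is at $\bar t$. So $u_t=[h_t,f_b(s_{\bar t}),\frac1{t+1},1]$. Vectors of this form lie in one bounded set, on which Lemma 3.1 provides
$$O^{\rm dec}[h,x,c,e]=[G(h,x),0,0,0]-[h,x,c,e].$$
Hence $y_{t+1}=[h_{t+1},0,0,0]+\operatorname{pos}(t+1)$. Halting and completeness follow as before. ∎

### 4.2 Analysis of Components

The table compares the two directional constructions.

| | Bhattamishra et al. (2020) | Theorem 4.1 |
|---|---|---|
| Encoder / decoder layers | 1 / 2 | 1 / 1 |
| Dimension | $2d_h+d_b+4\lvert\Sigma\rvert+1$ | $d_h+d_b+1$ |
| Nonzero FFNs | 2 | 1 |
| Decoder state besides the RNN state | symbol frequencies and $2^{-t}$ | the constant 1 |
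| Attention weights depend on the letters | yes | no |
| Extra mechanism after the input ends | yes | no |

Both constructions use two nontrivial attention blocks. Ours places one of them in the encoder. The next result, which is not needed for the theorems above, shows that this block cannot be dropped.

**Proposition 4.3.** *Some RNN is not simulated by any directional Transformer (1)–(4) with $V=0$.*

*Proof.* Take letters $\mathtt a,\mathtt b$ with $f_b(\mathtt a)=0$ and $f_b(\mathtt b)=1$. Take the never-halting RNN $h_{t+1}=\sigma(f_b(s_{\bar t}))$. For $m\ge1$, compare the words $(\mathtt{ab})^m\mathtt a$ and $(\mathtt{ab})^m\mathtt b$ at step $t=2m+1$. Because of the masks, both runs have the same $y_0,\dots,y_t$, and so the same $p_t$.

Since $V=0$, the key and value at a position depend only on its symbol. Both visible prefixes contain exactly the symbols $\#,\mathtt a,\mathtt b$, so the same symbols attain the maximum score in (3). If only $\#$ does, the two attention outputs are equal. Otherwise, each output averages a common list of at least $m$ values together with at most one more.

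The values come from a fixed finite set, so the difference between the two vectors $u_t$ tends to $0$ as $m\to\infty$. The same holds for $y_{t+1}$, since $O^{\rm dec}$ is Lipschitz. But the two values of $h_{t+1}$ are $0$ and $1$. ∎

This proposition concerns step-for-step simulation only. It does not rule out slower simulations of Turing machines.

## 5 Discussion and Final Remarks

In a directional Transformer, the mask already moves along the input one position per step and stops at the end. Monotone keys let the decoder follow it, and the decoder's FFN does the computing.

Like the original proof, ours uses unbounded precision, hard attention, feedback of whole vectors, a unique start marker and masked decoder-encoder attention. It makes no claim about finite precision or about models that feed back discrete tokens.

## A RNNs and Turing-Completeness

A *box* is a product of closed bounded intervals with rational endpoints, where single points count as intervals. We show that a machine step is affine on each of finitely many disjoint boxes, and then apply the following lemma.

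**Lemma A.1.** *Let $B_1,\dots,B_m\subset\mathbb Q^k$ be pairwise disjoint boxes, and let $A_j$ be affine maps with $A_j(B_j)\subseteq[0,1]^k$. Some FFN with two hidden layers agrees with $A_j$ on $B_j$ for every $j$.*

### A.1 Proof of Theorem 3.2

**Loading the input.** Rename the tape symbols of $M$ as the even numbers $0,2,\dots,\beta-2$, with $0$ the blank. Let $f_b$ send each letter to its number, which is nonzero, and both markers to $0$.

Extend $M$ to a machine $M'$ that starts on a blank tape and whose transition at step $t$ may also depend on $x=f_b(s_{\bar t})$. It has three new states and begins in the first.

- In *start*, it moves right and enters *load*. This step consumes $\#$.
- In *load*, if $x\ne0$, it writes $x$ and moves right. Otherwise it moves left and enters *rewind*.
- In *rewind*, it moves left over nonblank cells. On a blank it moves right and enters the initial state of $M$.

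After $2|w|+3$ steps, $M'$ is in the initial configuration of $M$ on $w$. From then on it follows $M$ and ignores $x$. Name its states by distinct rationals in $[0,1]$, with $1$ the accepting state.

**Encoding the tape.** Encode a half-tape $a_1a_2\cdots$ by $\sum_j a_j\beta^{-j}$. This sum is finite, since almost all cells are blank. Prepending a symbol $a$ acts on codes by the affine map
$$P_a(r)=\frac{a+r}{\beta},\qquad\text{which maps }[0,1]\text{ onto }I_a=\Bigl[\frac a\beta,\frac{a+1}\beta\Bigr]\subset[0,1].$$
The blank half-tape has code $0$. By induction, every code lies in $[0,1]$, and the code of a half-tape beginning with $a$ lies in $I_a$. The intervals $I_a$ are disjoint because the digits are even. In particular, a code determines its half-tape.

**One step.** Represent a configuration and its current input by $[q,\ell,r,x]$. Here $q$ is the state, $\ell$ encodes the cells left of the head read outward, and $r$ encodes the cells from the head rightward. If the head scans $a$ and its left neighbour holds $b$, this vector lies in the box
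$$\{q\}\times I_b\times I_a\times\{x\}.$$
There are finitely many such boxes, and they are pairwise disjoint. Each box with $q\ne1$ determines the new state $q'$, the written symbol $a'$ and the move. The next configuration, with the input coordinate cleared, is
$$
\begin{aligned}
&\bigl[q',\;P_{a'}(\ell),\;P_a^{-1}(r),\;0\bigr]&&\text{for a move right},\\
&\bigl[q',\;P_b^{-1}(\ell),\;P_b(P_{a'}(P_a^{-1}(r))),\;0\bigr]&&\text{for a move left}.
\end{aligned}
$$
Both maps are affine and send the box into $[0,1]^4$. Lemma A.1 gives one FFN $g$ that performs the correct step on all of these boxes.

Define the RNN by
$$h_0=[\mathit{start},0,0,0],\qquad h_{t+1}=g\bigl(h_t+[0,0,0,f_b(s_{\bar t})]\bigr),$$
and let it halt when its first coordinate is $1$. By induction, $h_t$ encodes the configuration of $M'$ after $t$ steps, which proves the theorem. ∎

This also covers partial recursive functions in the sense used by Bhattamishra et al. (2020). If $M$ stops at the beginning of its output on an otherwise blank tape, then $\ell=0$ and $r$ encodes that output.

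### A.2 Technical Lemma

*Proof of Lemma A.1.* For $B_j=\prod_i[\lambda_{ji},\mu_{ji}]$, put
$$D_j(u)=\sum_i\bigl(\sigma(\lambda_{ji}-u_i)+\sigma(u_i-\mu_{ji})\bigr).$$
This vanishes on $B_j$. Two disjoint boxes are separated by a positive gap in some coordinate, so on the other boxes $D_j$ is bounded below by a positive constant. Each $A_j$ is bounded on all the boxes. Hence, for a large integer $C$, every coordinate of $A_j(u)-C\,D_j(u)\mathbf 1$ is at most $0$ on every box other than $B_j$, where $\mathbf 1$ is the all-ones vector. Set
$$g(u)=\sum_{j=1}^m\sigma\bigl(A_j(u)-C\,D_j(u)\mathbf 1\bigr).$$
On $B_j$, the $j$-th term equals $A_j(u)$ and the others vanish. By Lemma 3.1, each argument of the outer $\sigma$ is computed on the union of the boxes with one hidden layer. So $g$ is computed there with two. ∎
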